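# A lower bound for randomized methods in linear dimension for affinely constrained optimization under metric subregularity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study affinely constrained convex problems in $n$ variables whose Lagrangian has a globally metrically subregular gradient. Let $\kappa$ be the subregularity constant, $\mu\ge0$ the strong convexity constant, and $\Lambda$ a bound on the norm of the constraint matrix. Put $\chi=\Lambda\kappa/\sqrt{1+\mu\kappa}$ and $q=\sqrt{(\chi-1)/(\chi+1)}$.

For fixed $\eta\in(0,1)$, $\chi\ge1+\eta$ and large $n$, we prove that every randomized algorithm using $k\le(1-\eta)n$ products with the matrix or its transpose has, on some instance, relative error at least $c_\eta q^{k+k^2/n}$ with probability at least $1-\eta$. No linear span assumption is made. The randomized bounds of this strength known to us need dimension of order $k^2$.

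For the objective $\frac\mu2\|x\|^2$ with square constraint matrices and $\chi\ge2$, the number of products needed for a small relative error $\varepsilon$ is therefore $\Theta(\min\{n,\chi\log(1/\varepsilon)\})$. As $n\to\infty$ and $\varepsilon\to0$, our upper and lower bounds differ by a factor below $1.62$.

## 1 Introduction

### 1.1 Context, motivation, objectives, and contributions

A first-order method for

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Mx=b$$

learns about the constraints through products with $M$ and $M^\top$. When the gradient of the Lagrangian is metrically subregular, such methods can converge linearly. The main result of the report [Source, Theorem 6] limits their speed. For methods satisfying a linear span assumption, and for $k\le(n-1)/2$ oracle calls, it gives

$$\|x^{(k)}-x^*\|\ \gtrsim\ \Big(\frac{\kappa}{\kappa+\sqrt{1+\mu\kappa}}\Big)^k\|x^{(0)}-x^*\|.\tag{1.1}$$

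This bound does not cover methods that leave the span, such as random sketching. Recent lower bounds for linear systems cover them, but only when $n$ is at least of order $k^2$. Since $n$ products reveal the whole matrix, the range from $\sqrt n$ to $n$ remains to be understood. Our research question is:

> In a given dimension $n$, how fast can an arbitrary randomized first-order algorithm solve affinely constrained problems under metric subregularity?

For a bound $\|M\|\le\Lambda$, define

$$\sigma=\frac{\sqrt{1+\mu\kappa}}{\kappa},\qquad \chi=\frac\Lambda\sigma,\qquad q=\sqrt{\frac{\chi-1}{\chi+1}}.\tag{1.2}$$

**Primary contribution.** Fix $\eta\in(0,1)$, let $\chi\ge1+\eta$, and let $n\ge n_0(\eta)$. Theorem 1 shows that every randomized algorithm has an instance on which, with probability at least $1-\eta$,

$$\frac{\|x^{(k)}-x^*\|}{\|x^*\|}\ \ge\ c_\eta\begin{cases}q^{\,k+k^2/n}&\text{after }k\le(1-\eta)n\text{ single products},\\ q^{\,k+6k^2/n}&\text{after }k\le(1-\eta)n/2\text{ calls returning both }Mx\text{ and }M^\top y.\end{cases}$$

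The second line uses the oracle of [Source]. There $\Lambda=2+\sigma$, and the factor in (1.1) equals $q^{2k}$. We thus remove the span assumption, allow randomization, and halve the exponent when $k=o(n)$. The base $q$ is optimal for the objective $\frac\mu2\|x\|^2$, which both lower bounds use.

Section 2 defines the problem class and reviews the literature. Section 3 gives the upper bounds used for comparison. Section 4 proves the lower bound and its consequences.

### 1.2 Preliminaries

Norms are Euclidean or spectral, and $P_D$ is the orthogonal projection onto a subspace $D$. The starting point is the origin.

#### 1.2.1 Information-based complexity

**Definition 1 (Randomized algorithm).** An algorithm knows $b$ and the parameters of the class, and it calls the oracle

$$\mathcal O(x,y)=(\nabla f(x),\,Mx,\,M^\top y).$$

Its queries and its output are arbitrary measurable functions of the earlier answers and of a random seed. It has *width* $s=1$ if every call has $x=0$ or $y=0$, so that calls count single products. An unrestricted algorithm has width $s=2$.

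#### 1.2.2 Random orthogonal matrices

We use three classical facts. For the first two, see [Meckes 2019].

- **(F1)** A Haar-distributed isometry between two Euclidean spaces of equal dimension maps a fixed unit vector $v$ to a uniform unit vector $u$. Given $u$, its restriction $v^\perp\to u^\perp$ is Haar-distributed. The inverse of a Haar isometry is Haar.
- **(F2)** If $u$ is uniform on the unit sphere of $\mathbb R^d$ and $\varphi$ is 1-Lipschitz, then $\mathbb E|\varphi(u)-\mathbb E\varphi(u)|^4\le C_0/d^2$, with $C_0$ absolute.
- **(F3)** If $O$ is Haar-distributed on $O(n)$, then $\mathbb E\operatorname{tr}O^j\in\{0,1\}$ for every $j\ge1$.

For (F3), expand $\operatorname{tr}O^j=\sum_i(-1)^is_{(j-i,1^i)}(O)$ in Schur functions. The mean of $s_\lambda(O)$ is $1$ if $\lambda$ has at most $n$ parts, all even, and is $0$ otherwise [Macdonald 1995, Chapters I and VII]. Only the term $i=0$ can contribute.

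## 2 Problem formulation and related work

### 2.1 Problem class

Write $z=(x,y)$ and $\mathcal L(z)=f(x)+\langle y,Mx-b\rangle$.

**Problem 1.** Fix $L\ge\mu\ge0$, $\kappa>0$ and $\Lambda>\sigma$. The class $\mathcal P$ consists of the problems $\min\{f(x):Mx=b\}$ such that:

- $f:\mathbb R^n\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex (merely convex if $\mu=0$);
- $M\in\mathbb R^{m\times n}$ with $m\le n$ and $\|M\|\le\Lambda$;
- there is a saddle point $z^*$ with

$$\|z-z^*\|\le\kappa\|\nabla\mathcal L(z)\|\qquad\text{for all }z.\tag{2.1}$$

The subclass $\mathcal P_0$ has $m=n$ and $f=\frac\mu2\|\cdot\|^2$. It contains the difficult instance of [Source] when $\Lambda=2+\sigma$.

### 2.2 The constant of metric subregularity

The following computation is essentially that of [Source, Lemma 5].

**Lemma 1.** *A feasible problem with $m=n$ and $f=\frac\mu2\|\cdot\|^2$ belongs to $\mathcal P_0$ if and only if the singular values of $M$ lie in $[\sigma,\Lambda]$.*

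*Proof.* We have $\nabla\mathcal L(z)=\begin{pmatrix}\mu I&M^\top\\ M&0\end{pmatrix}(z-z^*)$. A singular value $\varsigma$ of $M$ contributes the eigenvalues $(\mu\pm\sqrt{\mu^2+4\varsigma^2})/2$ to this symmetric matrix. The smaller of their absolute values increases with $\varsigma$ and equals $1/\kappa$ at $\varsigma=\sigma$. ∎

### 2.3 Lower complexity bounds literature

**Span-restricted and deterministic methods.** Lower bounds for linear equations against deterministic methods go back to [Nemirovsky 1992]. Affine constraints are treated in [Ouyang and Xu 2021] for sublinear rates, and in [Salim et al. 2022] and [Kovalev and Borodich 2024] for linear rates. These arguments use a span assumption or a resisting oracle, so they do not apply to general randomized methods.

**Randomized methods in high dimension.** Building on [Chewi et al. 2024], the paper [Dereziński, Epperly, and Meyer 2026] proves that about $\frac14\chi\log(1/\varepsilon)$ products are needed to reach relative residual $\varepsilon$ in a linear system of condition number $\chi$. It requires $n\gtrsim\chi^6$ and asks what happens in smaller dimension.

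The closest result to ours is [Shamir 2026]. Its proof gives the optimal polynomial approximation error, up to a constant factor, after $k$ products in dimension of order $k^2$. The method is extended to transpose-free algorithms in [Chen et al. 2026].

**Randomized methods in linear dimension.** The bounds of [Braverman et al. 2020] and [Wu and Fang 2026] work in dimension comparable to the number of queries. At constant accuracy they lose logarithmic factors, and they do not give the geometric rate. The hidden Haar theorem of [Dereziński, Epperly, and Meyer 2026] gives an $\Omega(n)$ bound when products with $M^\top$ are forbidden.

We borrow from these works the principle that the unobserved part of an invariant random matrix stays invariant under adaptive queries. Our new ingredient is a determinant inequality (Lemma 8) that limits how much earlier queries can speed up later ones.

## 3 Linear upper bounds

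The methods of this section are standard. They serve to measure the sharpness of the lower bound.

### 3.1 The subclass $\mathcal P_0$

**Proposition 1.** *On $\mathcal P_0$, a deterministic method with $k$ single products attains $\|x-x^*\|\le2q^k\|x^*\|$ and $\|Mx-b\|\le2q^k\|b\|$. With $n$ products, $x^*$ can be found exactly.*

*Proof.* Let $i=\lceil k/2\rceil$. The shifted Chebyshev polynomial $\pi$ of degree $i$ with $\pi(0)=1$ satisfies $|\pi|\le2q^{2i}$ on $[\sigma^2,\Lambda^2]$ [Greenbaum 1997, Chapter 3]. Write $\pi(\lambda)=1-\lambda\tilde\pi(\lambda)$.

The point $x=\tilde\pi(M^\top M)M^\top b$ costs $2i-1\le k$ products. It satisfies $x^*-x=\pi(M^\top M)x^*$ and $b-Mx=\pi(MM^\top)b$. For the last claim, read all columns of $M$. ∎

### 3.2 The whole class

Put $\bar\mu=\max\{\mu,1/\kappa\}$, $Q=L/\bar\mu$, $H=\operatorname{diag}(\bar\mu I,\kappa^{-1}I)$ and $\|z\|_H^2=\langle z,Hz\rangle$. Consider the monotone operator

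$$F(z)=(F_x,F_y)=(\nabla f(x)+M^\top y,\ b-Mx).$$

**Lemma 2.** *On $\mathcal P$, we have $\|z-z^*\|_H\le4\|F(z)\|_{H^{-1}}$ for all $z$.*

*Proof.* If $\mu\le1/\kappa$, this follows from (2.1). Otherwise, let $\mathcal D(y)=\min_x\mathcal L(x,y)$. Applying (2.1) at the minimizing $x$ gives $\|y-y^*\|\le\kappa\|\nabla\mathcal D(y)\|$ for all $y$.

Let $y'$ maximize $\mathcal D-\|\cdot-y\|^2/(2\kappa)$. Then $\kappa\nabla\mathcal D(y')=y'-y$, so $\|y-y^*\|\le2\|y-y'\|$. By concavity,

$$\mathcal D(y)\le\mathcal D(y')-\frac{\|y-y'\|^2}{\kappa}\le f(x^*)-\frac{\|y-y^*\|^2}{4\kappa}.$$

By strong convexity in $x$,

$$\mathcal D(y)\ge\mathcal L(x,y)-\frac{\|F_x\|^2}{2\mu}\ge f(x^*)+\frac\mu2\|x-x^*\|^2-\langle y-y^*,F_y\rangle-\frac{\|F_x\|^2}{2\mu}.$$

Combine these with $\langle y-y^*,F_y\rangle\le\|y-y^*\|^2/(8\kappa)+2\kappa\|F_y\|^2$ to obtain $\frac18\|z-z^*\|_H^2\le2\|F(z)\|_{H^{-1}}^2$. ∎

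**Proposition 2.** *On $\mathcal P$, for $\varepsilon\le1/2$, a deterministic method attains $\|z-z^*\|_H\le\varepsilon\|z^*\|_H$ in $O((\chi+\sqrt Q)\log(1/\varepsilon))$ calls.*

*Proof.* We restart an accelerated method, in the spirit of [Applegate et al. 2023] and [Fercoq 2023].

We use [Kovalev and Borodich 2024, Corollary 1] with one summand. Let $p$ be convex and $L_p$-smooth, and let $B$ be monotone and $L_B$-Lipschitz, both with respect to $\|\cdot\|_H$. That result gives, from any $z_0$ and with $O(1+\sqrt{L_p}+L_B)$ evaluations, a point $\bar z$ such that

$$p(\bar z)-p(z)+\langle B(z),\bar z-z\rangle\le14^{-2}\|z_0-z\|_H^2\qquad\text{for all }z.$$

Take $p(z)=f(x)$ and $B(z)=(M^\top y,b-Mx)$. Then $L_p=Q$ and $L_B\le\sqrt2\chi$.

Let $z$ solve $F(z)=H(\bar z-z)$; it exists because $F$ is continuous and monotone. Put $\rho=\|\bar z-z\|_H$. By convexity, the left side above is at least $\rho^2$. Lemma 2 gives $\|z-z^*\|_H\le4\rho$. Hence $14\rho\le\|z_0-z^*\|_H+4\rho$, and

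$$\|\bar z-z^*\|_H\le5\rho\le\tfrac12\|z_0-z^*\|_H.$$

Repeat this $\lceil\log_2(1/\varepsilon)\rceil$ times. ∎

## 4 Lower bound analysis

We construct random constraints and bound the size of their solution (Lemma 3). We then bound the error of an algorithm from below by the norm of a vector $r$ (Lemma 4). Lemmas 5–8 control how fast $r$ can shrink, and Theorem 1 follows.

Fix $\eta\in(0,1)$ and an algorithm of width $s$ making $k$ calls. The positive constants $c,C,C_1,\dots$ depend only on $\eta$, and $n$ is large in terms of $\eta$. Until Theorem 1 we assume

$$1+\eta\le\chi\le\eta n/4,\qquad sk\le(1-\eta)n.\tag{4.1}$$

Put $g=\log(1/q^2)$ and $\ell=\lceil1/(1-q^2)\rceil$. Since $1-q^2=2/(\chi+1)$ and $g\le2/(\chi-1)$,

$$g\le2/\eta,\qquad \ell\le\chi+1,\qquad \ell g\le C,\qquad \ell+1\le\eta n/2.\tag{4.2}$$

### 4.1 Problem with difficult constraints $Mx=b$

The matrix of [Source] is a multiple of the identity minus a shift. We replace the identity and the shift by independent Haar matrices $W_1,W_2\in O(n)$, drawn independently of the seed:

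$$M=\frac{\Lambda+\sigma}2W_1-\frac{\Lambda-\sigma}2W_2=\frac{\Lambda+\sigma}2(W_1-q^2W_2),\qquad b=\frac{\Lambda+\sigma}2\,q\,e_1.\tag{4.3}$$

The triangle inequality gives $\sigma\|x\|\le\|Mx\|\le\Lambda\|x\|$. By Lemma 1, every realization defines a problem of $\mathcal P_0$. The gradient $\nabla f(x)=\mu x$ carries no information.

### 4.2 Explicit solution

Let $\mathcal X$ and $\mathcal Y$ be two copies of $\mathbb R^n$. On $\mathcal Z=\mathcal X\oplus\mathcal Y$, define the orthogonal map

$$U(x,y)=(W_1^\top y,\ W_2x).$$

Put $h=(0,e_1)$ and $\xi^*=(x^*,q^{-1}W_1x^*)$. The equation $Mx^*=b$ becomes $(I-qU)\xi^*=h$.

**Lemma 3.** *With probability at least $1-\eta/4$, we have $(1-q^2)\|\xi^*\|^2\le8/\eta$.*

*Proof.* The identity $\|\xi^*-h\|=q\|\xi^*\|$ gives $(1-q^2)\|\xi^*\|^2=2\langle\xi^*,h\rangle-1$. Moreover, $\langle\xi^*,h\rangle=\langle e_1,(I-q^2O)^{-1}e_1\rangle$, where $O=W_2W_1^\top$ is Haar. By conjugation invariance and (F3),

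$$\mathbb E\,(1-q^2)\|\xi^*\|^2=1+\frac2n\sum_{j\ge1}q^{2j}\,\mathbb E\operatorname{tr}O^j\le1+\frac{\chi+1}n\le2.$$

Apply Markov's inequality. ∎

### 4.3 The information gathered by an algorithm

We simulate the oracle by more informative queries to $U$. We maintain a subspace $D$ on which $U$ is still unknown, its image $E=UD$, and the known part $T=U(I-P_D)$. Initially $D=E=\mathcal Z$ and $T=0$.

A query is made at a vector $z$ lying in $\mathcal X$ or in $\mathcal Y$, and it has one of two types.

- A *forward query* sets $v=P_Dz/\|P_Dz\|$ and reveals $u=Uv$. Afterwards $Uz$ is known.
- A *backward query* sets $u=P_Ez/\|P_Ez\|$ and reveals $v=U^\top u$. Afterwards $U^\top z$ is known.

In both cases the new state is $D'=D\cap v^\perp$, $E'=E\cap u^\perp$ and $T'=T+uv^\top$. If the projection is zero, the query is *void* and nothing changes. We write $\nu=2n-\dim D$ for the number of non-void queries so far.

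The subspaces always split as $D=D_{\mathcal X}\oplus D_{\mathcal Y}$ and $E=E_{\mathcal X}\oplus E_{\mathcal Y}$. By (F1) and induction, given the seed and all answers, the maps $U:D_{\mathcal X}\to E_{\mathcal Y}$ and $U:D_{\mathcal Y}\to E_{\mathcal X}$ are independent Haar isometries. In particular, each revealed vector is uniform on the unit sphere of one of these four subspaces.

We run the following procedure.

1. For each call $\mathcal O(x,y)$, make a pair of forward queries at $x$ and $y$, and then backward queries at $x$ and $y$. These determine $W_2x$, $W_1^\top y$, $W_1x$ and $W_2^\top y$, and hence the answer to the call.
2. Make a backward query at the output $x^{(k)}$, and form $\xi_0=(x^{(k)},q^{-1}W_1x^{(k)})$.
3. For $i=0,\dots,\ell-1$, make a pair of forward queries at the two components of $\xi_i$, and form $\xi_{i+1}=h+qU\xi_i$.

There are at most $5n$ queries, including void ones. The two queries simulating one product lower each of the four dimensions by at most one. The same is true of a forward pair. Consequently:

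$$\text{all four dimensions are at least }n-sj\text{ after }j\text{ calls, and at least }\eta n/2\text{ throughout.}\tag{4.4}$$

To each state we attach

$$R=(I-qT)^{-1},\qquad r=P_DRh,\qquad \Theta=qP_DR|_E:E\to D.$$

Initially $r=h$ and $\Theta=qI$. Up to conventions, $\Theta$ is the value at $q$ of the characteristic function of the partial isometry $T$ [Sz.-Nagy and Foias 1970]. We prove the properties of it that we need.

**Lemma 4.** *In every state, $\|\Theta\|\le q$. In the final state,*

$$\|r\|\le2\sqrt{1-q^2}\,\|\xi^*\|\,\frac{\|x^{(k)}-x^*\|}{\|x^*\|}.$$

*Proof.* For $z\in\mathcal Z$ and $\xi=Rz$, we have $\xi=z+qT\xi$. Hence

$$\|P_D\xi\|^2=\|z+qT\xi\|^2-\|T\xi\|^2.$$

If $z\in E$, then $z\perp T\xi$ and the right side is at most $\|z\|^2$. Thus $\|\Theta\|\le q$. For general $z$, maximizing $(\|z\|+qa)^2-a^2$ over $a$ gives $\|P_DR\|\le(1-q^2)^{-1/2}$.

In the final state, the average $\bar\xi=\frac1\ell\sum_{i<\ell}\xi_i$ is orthogonal to $D$. Therefore

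$$h-(I-qT)\bar\xi=h-(I-qU)\bar\xi=(\xi_\ell-\xi_0)/\ell.$$

Applying $P_DR$ gives $r=P_DR(\xi_\ell-\xi_0)/\ell$. Since $\xi_\ell-\xi^*=(qU)^\ell(\xi_0-\xi^*)$,

$$\|\xi_\ell-\xi_0\|\le2\|\xi_0-\xi^*\|=2\|\xi^*\|\,\frac{\|x^{(k)}-x^*\|}{\|x^*\|}.$$

The claim follows from $\ell\ge1/(1-q^2)$. ∎

### 4.4 The effect of a query

Consider a single query or a forward pair. Let the columns of $V$ be the vectors $v$ of its non-void queries, and put $Z=\Theta UV$. Then $T'=T+UVV^\top$, and the resolvent identity gives

$$P_DR'=P_DR+ZV^\top R'.$$

Multiplying by $V^\top$ yields $V^\top R'=(I-V^\top Z)^{-1}V^\top P_DR$. The inverse exists because $\|Z\|\le q<1$. It follows that

$$r'=Nr,\qquad\Theta'=N\Theta|_{E'},\qquad N=P_{D'}\big(I+Z(I-V^\top Z)^{-1}V^\top\big):D\to D',\tag{4.5}$$

and that

$$\|r'\|^2=\|r+Zp\|^2-\|p\|^2,\qquad p=(I-V^\top Z)^{-1}V^\top r.\tag{4.6}$$

A forward query can thus shrink $r$ quickly if $\Theta$ has become small. To control both objects together, take $t\in(0,1]$ and define

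$$S=tI+(1-t)\Theta\Theta^\top\ \text{ on }D,\qquad\Pi=\det S\cdot\langle r,S^{-1}r\rangle.$$

Since $tI\preceq S\preceq I$,

$$\|r\|^2\det S\le\Pi\le t^{-1}\|r\|^2\det S.\tag{4.7}$$

**Lemma 5.** *For a non-void query with vectors $v,u$, put $w=\Theta u$, $G=S^{-1}$ and*

$$\alpha=\langle v,Gv\rangle,\quad\beta=\langle w,Gw\rangle,\quad\gamma=\langle v,Gw\rangle,\quad\delta=\langle v,w\rangle.$$

*Then $\alpha\ge1\ge\beta$, and*

$$\frac{\det S'}{\det S}=\frac{(1-\gamma)^2+(\alpha-1)(1-\beta)}{(1-\delta)^2}.\tag{4.8}$$

*If $r\ne0$, put $\hat r=r/\langle r,Gr\rangle^{1/2}$, $a_v=\langle v,G\hat r\rangle$ and $a_w=\langle w,G\hat r\rangle$. Then $a_v^2\le\alpha$, and*

$$\frac{\Pi'}{\Pi}=\frac{(1-\gamma)^2+(\alpha-1-a_v^2)(1-\beta)+2(1-\gamma)a_va_w+(\alpha-1)a_w^2}{(1-\delta)^2}.\tag{4.9}$$

*Proof.* The inequalities follow from $ww^\top\preceq\Theta\Theta^\top\preceq S\preceq I$ and Cauchy–Schwarz.

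Here $N=P_{D'}(I+wv^\top/(1-\delta))$. This map is the identity on $D'$, and $Nv=Nw$. By (4.5),

$$S'=N\big[t(I-vv^\top)+(1-t)(\Theta\Theta^\top-ww^\top)\big]N^\top=N(S-ww^\top)N^\top.$$

The kernel of $N$ is spanned by $z=(v-w)/(1-\delta)$, and $\langle v,z\rangle=1$. The Cauchy–Binet formula therefore gives $\det(NAN^\top)=z^\top\operatorname{adj}(A)z$ for every symmetric $A$. Also,

$$\operatorname{adj}(S-ww^\top)=\det S\,\big[(1-\beta)G+Gww^\top G\big].$$

Hence

$$(1-\delta)^2\,\frac{\det S'}{\det S}=(1-\beta)(\alpha+\beta-2\gamma)+(\gamma-\beta)^2,$$

which is (4.8).

This calculation of $\det(N(S-ww^\top)N^\top)$ is valid for any positive definite $S$. Replace $S$ by $S+\epsilon\hat r\hat r^\top$, keeping $v,w,N$ fixed. Then $S'$ becomes $S'+\epsilon(N\hat r)(N\hat r)^\top$.

At $\epsilon=0$, the derivatives of $\det S$ and $\det S'$ are $\det S$ and $(\Pi'/\Pi)\det S$. The derivatives of $\alpha,\beta,\gamma$ are $-a_v^2$, $-a_w^2$ and $-a_va_w$. Differentiating (4.8), multiplied by $\det S$, gives (4.9). ∎

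### 4.5 A conservation law

We now fix the parameters. Let $\theta=\eta/8$ and $\Omega=1+10/\eta^2$. Choose $t=t(\eta)\in(0,e^{-\Omega})$ so small that

$$\log(1/t)\ge\max\Big\{2\Omega,\frac{10}{\eta\theta}\Big\},\qquad\frac1{1-te^\Omega}\le1+\theta.\tag{4.10}$$

The function $\omega(\lambda)=-\log(t+(1-t)\lambda)$ is convex and decreasing on $[0,1]$, and $\omega(q^2)\le g$. Define the *progress* $K$ and the *excess* $\Delta$ by

$$K=-\log\|r\|^2,\qquad\Delta=\operatorname{tr}\big[\omega(\Theta^\top\Theta)-\omega(q^2)I\big].$$

Both are initially zero. The matrix in brackets is positive semidefinite by Lemma 4. Since $\dim D=\dim E=2n-\nu$,

$$-\log\det S=\Delta+(2n-\nu)\,\omega(q^2).\tag{4.11}$$

**Lemma 6.** *Let $u$ be uniform on the unit sphere of a subspace of $E$ of dimension at least $d$, and assume $g+\Delta/d\le\Omega$. Put $\bar\lambda=\mathbb E\|\Theta u\|^2$ and $\bar\beta=\mathbb E\langle\Theta u,S^{-1}\Theta u\rangle$. Then*

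$$-\log\bar\lambda\le g+(1+\theta)\frac\Delta d,\qquad-\log\bar\beta\le\frac{2(g+\Delta/d)}{\log(1/t)}.$$

*Proof.* Put $A=\Theta^\top\Theta$ and $\bar\omega=\mathbb E\langle u,\omega(A)u\rangle$. Positive semidefiniteness gives $\bar\omega\le\omega(q^2)+\Delta/d\le\Omega$.

By Jensen's inequality, $\omega(\bar\lambda)\le\bar\omega$. As a function of $\omega$, the quantity $-\log\lambda$ has derivative $1/(1-te^\omega)$, which is at most $1+\theta$ for $\omega\le\Omega$. Integrating from $\omega(q^2)$ to $\omega(\bar\lambda)$ proves the first bound.

For the second bound, note that $\Theta^\top S^{-1}\Theta=A(tI+(1-t)A)^{-1}$. By convexity of $e^\omega-1$ on $[0,\log(1/t)]$,

$$1-\frac{\lambda}{t+(1-t)\lambda}=\frac t{1-t}\big(e^{\omega(\lambda)}-1\big)\le\frac{\omega(\lambda)}{\log(1/t)}.$$

Hence $1-\bar\beta\le\bar\omega/\log(1/t)\le1/2$. Finally, $-\log\bar\beta\le2(1-\bar\beta)$ in this range. ∎

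The next lemma lets us replace the random quantities in (4.6), (4.8) and (4.9) by their conditional means, at the cost of one constant factor over the entire run.

**Lemma 7.** *Let $(X_j)_{j\le J}$, with $J\le5n$ and $X_0>0$, be nonnegative and adapted to a filtration $(\mathcal F_j)$. Let $\tau\le J$ be a stopping time. Whenever $j<\tau$ and $X_j>0$, assume that $X_{j+1}=X_j\Phi_j(\zeta_j)$, where:*

- *$\zeta_j$ is an $\mathcal F_{j+1}$-measurable vector with conditional mean $\bar\zeta_j$, and $\mathbb E[\|\zeta_j-\bar\zeta_j\|^4\mid\mathcal F_j]\le C/n^2$;*
- *$\Phi_j$ is $\mathcal F_j$-measurable and positive on the ball of radius $1/C$ about $\bar\zeta_j$, and the first two derivatives of $\log\Phi_j$ are bounded by $C$ on that ball.*

*Then there is $C'=C'(C,\eta)$ such that, for $n\ge C'$, with probability at least $1-\eta/4$,*

$$\Big|\log\frac{X_j}{X_i}-\sum_{l=i}^{j-1}\log\Phi_l(\bar\zeta_l)\Big|\le C'\qquad\text{for all }i\le j\le\tau.$$

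*Proof.* Put $Y_l=\zeta_l-\bar\zeta_l$ if $l<\tau$ and $X_l>0$, and $Y_l=0$ otherwise. By a union bound, all $\|Y_l\|$ are at most $1/C$, except with probability $O(1/n)$. On this event $X_j>0$ for all $j\le\tau$.

The sum $\sum_l\|Y_l\|^2$ has mean $O(1)$. The martingale $\sum_l\langle\nabla\log\Phi_l(\bar\zeta_l),Y_l\rangle$ has variance $O(1)$. By the inequalities of Markov and Doob, the sum and the maximal absolute value of the martingale are bounded by a constant with probability at least $1-\eta/8$. Taylor's formula for $\log\Phi_l$ completes the proof. ∎

**Lemma 8 (Conservation law).** *With probability at least $1-3\eta/4$, the following hold throughout the procedure.*

1. *$\Delta\le2ng+C$.*
2. *$K+\Delta\le(1+\theta)\nu g+C$.*
3. *Regard each forward pair and each backward query as one step. Over any interval of steps, $K$ increases by at most*
$$C+\sum_{\text{forward pairs in the interval}}\Big(g+(1+\theta)\frac\Delta d\Big),$$
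*where $\Delta$ and $d=\min\{\dim E_{\mathcal X},\dim E_{\mathcal Y}\}$ are evaluated just before each pair.*

*Proof.* We apply Lemma 7 to $\det S$, to $\Pi$ and to $\|r\|^2$. Void steps have $\Phi=1$.

For a single query, $\zeta$ lists the scalars appearing in (4.8) or (4.9). Given the past, each is a constant, a linear form or a quadratic form in the revealed unit vector, with norm at most $1/t$. The moment condition follows from (F2) and (4.4).

In a forward query, $\gamma,\delta,a_w$ have mean zero, while $\alpha,a_v$ are fixed. In a backward query, $\gamma,\delta,a_v$ have mean zero, while $\beta,a_w$ are fixed.

In every application, $\Phi$ is a rational function of bounded degree with bounded coefficients, $\bar\zeta$ is bounded, and the denominator equals $1$ at $\bar\zeta$. The smoothness condition of Lemma 7 therefore holds as soon as $\Phi(\bar\zeta)\ge c$.

*Step 1: the determinant.* By (4.8) and $\alpha\ge1\ge\beta$, we have $\Phi(\bar\zeta)\ge1$ for both types of query. Apply Lemma 7 without stopping. With probability at least $1-\eta/4$, the quantity $-\log\det S$ never exceeds its initial value $2n\,\omega(q^2)$ by more than a constant $C_1$. By (4.11),

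$$\Delta\le\nu\,\omega(q^2)+C_1\le2ng+C_1.$$

This is claim 1.

In the next two applications, we stop at the first step after which $\Delta>2ng+C_1$. On the event just obtained, this never happens. Before stopping, (4.2) and (4.4) give, for large $n$,

$$g+\frac\Delta d\le\frac{5g}\eta+\frac{2C_1}{\eta n}\le\Omega.\tag{4.12}$$

Thus Lemma 6 applies. In particular, $\bar\lambda$ and $\bar\beta$ are bounded below by a positive constant.

*Step 2: the quantity $\Pi$.* For a backward query, (4.9) gives

$$\Phi(\bar\zeta)=1+(\bar\alpha-1)(1-\beta+a_w^2)\ge1,$$

where $\bar\alpha$ is the conditional mean of $\alpha$. For a forward query, the inequality $a_v^2\le\alpha$ gives

$$\Phi(\bar\zeta)=1+(\alpha-1-a_v^2)(1-\bar\beta)\ge\bar\beta.$$

Lemma 6, (4.10) and (4.12) yield $-\log\bar\beta\le\theta g+C/n$. By Lemma 7, outside a further event of probability $\eta/4$,

$$-\log\Pi\le2n\,\omega(q^2)+\theta\nu g+C$$

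at all times. On the other hand, (4.7) and (4.11) give

$$-\log\Pi\ge K+\Delta+(2n-\nu)\,\omega(q^2)-\log(1/t).$$

Since $\omega(q^2)\le g$, claim 2 follows.

*Step 3: the norm of $r$.* We now treat a forward pair as one step. For a backward query, (4.9) with $t=1$ describes $\|r'\|^2/\|r\|^2$. In that case $\alpha=1$, so $\Phi(\bar\zeta)=1$.

Consider a forward pair. A forward query in $\mathcal X$ does not change $D_{\mathcal Y}$, so both columns $v_i$ of $V$ are determined before either answer. The answers $u_i=Uv_i$ are independent and uniform on the unit spheres of $E_{\mathcal Y}$ and $E_{\mathcal X}$. If one query is void, its column is omitted.

By (4.6), the ratio $\|r'\|^2/\|r\|^2$ is a rational function of

$$\zeta=\big(Z^\top r/\|r\|,\ V^\top Z,\ Z^\top Z\big),\qquad\text{with}\qquad\bar\zeta=\big(0,\ 0,\ \operatorname{diag}(\bar\lambda_i)\big).$$

Here $\bar\lambda_i=\mathbb E\|\Theta u_i\|^2$. The moment condition follows from (F2); for the entry $\langle\Theta u_1,\Theta u_2\rangle$, condition on $u_2$ first. Since the $v_i$ are orthonormal,

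$$\Phi(\bar\zeta)=1-\sum_i\frac{\langle v_i,r\rangle^2}{\|r\|^2}(1-\bar\lambda_i)\ \ge\ \min_i\bar\lambda_i.$$

Lemmas 6 and 7 give claim 3, outside a third event of probability $\eta/4$. ∎

By claim 3, an algorithm can beat the rate $q$ only by building up excess. By claim 2, excess and progress draw on the same budget.

### 4.6 Complexity lower bound

**Theorem 1 (Lower bound).** *For every $\eta\in(0,1)$ there are $c_\eta>0$ and $n_0(\eta)$ with the following property. Let $\mu\ge0$, $\kappa>0$ and $\Lambda$ satisfy $\chi\ge1+\eta$. Let $n\ge n_0(\eta)$, $s\in\{1,2\}$ and $sk\le(1-\eta)n$. For every randomized algorithm of width $s$ making at most $k$ calls, there is a problem in $\mathcal P_0$ on which, with probability at least $1-\eta$,*

$$\|x^{(k)}-x^*\|\ \ge\ c_\eta\,q^{\phi(k)}\,\|x^*\|,\qquad\phi(k)=k+s(2s-1)\frac{k^2}n.$$

*Proof.* First assume (4.1). Draw the problem from (4.3), and work on the events of Lemmas 3 and 8. Their intersection has probability at least $1-\eta$.

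Let $K_j$ and $\Delta_j$ be the values after $j$ calls. Let $i$ be the last index in $\{0,\dots,k\}$ with $K_i\le g\phi(i)$. It exists because $K_0=0$.

For $i<j<k$ we have $K_j>g\phi(j)$, and $\nu\le2sj$ after $j$ calls. Claim 2 of Lemma 8 gives

$$\Delta_j\le g\big(2s(1+\theta)j-\phi(j)\big)+C=gj\Big[(2s-1)\Big(1-\frac{sj}n\Big)+2s\theta\Big]+C.$$

Since $1-sj/n\ge\eta$ and $\theta=\eta/8$,

$$g+(1+\theta)\frac{\Delta_j}{n-sj}\ \le\ g+\frac98\Big(2s-1+\frac s4\Big)\frac{gj}n+\frac Cn\ \le\ g\big(\phi(j+1)-\phi(j)\big)+\frac Cn.$$

The last step uses $\frac98(2s-1+\frac s4)\le2s(2s-1)$ for $s=1,2$.

If $i<k$, the corresponding term for $j=i$ is at most $C$ by claim 1. Summing by claim 3 and (4.4), we obtain

$$K_k\le g\phi(k)+C.$$

This also holds if $i=k$.

The rest of the procedure contains $\ell$ forward pairs. By claims 1 and 3 and by (4.2), it increases $K$ by at most $C+C\ell(g+1/n)$, which is bounded by a constant. Hence the final state satisfies $\|r\|\ge cq^{\phi(k)}$. Lemmas 3 and 4 then give

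$$\frac{\|x^{(k)}-x^*\|}{\|x^*\|}\ge\frac{\|r\|}{2\sqrt{8/\eta}}\ge c_\eta q^{\phi(k)}.$$

The probability so far is over $(W_1,W_2)$ and the seed. By Fubini's theorem, some fixed $(W_1,W_2)$ gives probability at least $1-\eta$ over the seed alone.

It remains to treat $\chi>\eta n/4$. Put $\chi'=\eta n/4$. By Lemma 1, the matrices with singular values in $[\Lambda/\chi',\Lambda]$ define a subclass of $\mathcal P_0$, to which the case already proved applies. Its rate $q'$ satisfies $\log(1/q')\le2/\chi'$ for large $n$. Since $\phi(k)\le2n$, we get $(q')^{\phi(k)}\ge e^{-16/\eta}$. The relative error is therefore bounded below by a constant, which proves the claim after decreasing $c_\eta$. ∎

The literature on linear systems measures the residual. The same bound holds for it.

**Corollary 1 (Residual).** *Theorem 1 remains true, with other constants $c_\eta$ and $n_0(\eta)$, when its conclusion is replaced by $\|Mx^{(k)}-b\|\ge c_\eta q^{\phi(k)}\|b\|>0$.*

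*Proof.* By the reduction at the end of the last proof, we may assume $\chi\le\eta n/8$. Let $2i+1$ be the least odd integer that is at least $\chi$. With $\mathsf T_{2i+1}$ the Chebyshev polynomial, define $\pi$ by

$$a\,\pi(a^2)=(-1)^i\frac{\Lambda}{2i+1}\mathsf T_{2i+1}(a/\Lambda).$$

Then $\deg\pi=i$, $\pi(0)=1$, and $|a\pi(a^2)|\le\sigma$ on $[0,\Lambda]$.

With $2i\le\chi+1$ products, we can compute $\bar x=x^*-\pi(M^\top M)x^*$ and $b'=b-M\bar x$. They satisfy $\|b'\|\le\sigma\|x^*\|$. If $b'=0$, return the exact solution $\bar x$. Otherwise, run the given algorithm on $(M,b')$, obtain $x'$, and return $\bar x+x'$. Then

$$\frac{\|\bar x+x'-x^*\|}{\|x^*\|}\le\frac{\|Mx'-b'\|}{\sigma\|x^*\|}\le\frac{\|Mx'-b'\|}{\|b'\|}.$$

Apply Theorem 1 with $\eta/2$ to this combined algorithm, which makes $k+2i$ calls. Its difficult instance must have $b'\neq0$. Finally, $\phi(k+2i)-\phi(k)\le7(\chi+1)$ and $q^{\chi+1}\ge c$. So $(M,b')$ is the required instance. ∎

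### 4.7 Comparisons and discussion

Let $\mathcal N(\varepsilon)$ be the least budget of single products with which a randomized algorithm reaches relative error $\varepsilon$, with probability at least $2/3$, on every problem of $\mathcal P_0$. The error may be either the distance or the residual. Put

$$k_\varepsilon=\frac{\log(1/\varepsilon)}{\log(1/q)}.$$

For $\chi\ge2$, this is of order $\chi\log(1/\varepsilon)$.

**Corollary 2 (Complexity of $\mathcal P_0$).** *As $n\to\infty$ and $\varepsilon\to0$, uniformly in $\chi\ge2$,*

$$(1-o(1))\min\Big\{n,\ \frac{2k_\varepsilon}{1+\sqrt{1+4k_\varepsilon/n}}\Big\}\ \le\ \mathcal N(\varepsilon)\ \le\ (1+o(1))\min\{n,k_\varepsilon\}.$$

*The ratio of the two sides is at most $\frac{1+\sqrt5}2+o(1)$. Moreover, $\mathcal N(\varepsilon)\sim k_\varepsilon$ if $k_\varepsilon=o(n)$, and $\mathcal N(\varepsilon)\sim n$ if $k_\varepsilon\ge2n$.*

*Proof.* The upper bound is Proposition 1.

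Fix $\eta\le1/2$ and let $k=\mathcal N(\varepsilon)$. By Theorem 1 or Corollary 1, either $k>(1-\eta)n$ or $\varepsilon\ge c_\eta q^{k+k^2/n}$. For small $\varepsilon$, the second case gives $k+k^2/n\ge(1-\eta)k_\varepsilon$. Solve for $k$ and let $\eta\to0$.

The remaining claims follow from the displayed bounds, whose ratio is largest at $k_\varepsilon=n$. ∎

**Corollary 3 (Complexity of $\mathcal P$).** *There are absolute constants $c,\varepsilon_0,n_0>0$ with the following property. Let $\chi\ge2$, $Q\ge4$, $n\ge n_0$ and $\varepsilon\le\varepsilon_0$. Any randomized algorithm that attains $\|z-z^*\|_H\le\varepsilon\|z^*\|_H$ with probability at least $2/3$ on every problem of $\mathcal P$ needs at least*

$$c\min\big\{n,\ (\chi+\sqrt Q)\log(1/\varepsilon)\big\}$$

*calls. This order is optimal when $n\ge(\chi+\sqrt Q)\log(1/\varepsilon)$. For quadratic objectives it is optimal for all $n\ge n_0$.*

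*Proof.* On $\mathcal P_0$ we have $\|y^*\|\le\mu\|x^*\|/\sigma$, so $\|z^*\|_H^2\le2\bar\mu\|x^*\|^2$. The algorithm therefore finds $x^*$ to relative error $\sqrt2\varepsilon$. Theorem 1 with $s=2$ and $\eta=1/2$ gives a lower bound of order $\min\{n,\chi\log(1/\varepsilon)\}$.

For the other term we use the usual least-squares reduction. Write $x=(x',x_n)$, and let $A$ be a square matrix with singular values in $[\sqrt{\bar\mu},\sqrt L]$. Consider

$$f(x)=\tfrac12\|Ax'-a\|^2+\tfrac\mu2x_n^2\quad\text{subject to}\quad\sigma x_n=0.$$

This problem belongs to $\mathcal P$, by $A^\top A\succeq\bar\mu I$ and Lemma 1 in dimension one. Its saddle point is $(A^{-1}a,0,0)$. Each call can be simulated by one product with $A$ and one with $A^\top$. Theorem 1 with $s=1$ and condition number $\sqrt Q$ gives a lower bound of order $\min\{n,\sqrt Q\log(1/\varepsilon)\}$.

The larger of the two bounds proves the claim. Optimality follows from Proposition 2, and from the fact that $n+1$ calls determine $M$ and the gradient of a quadratic objective. ∎

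The table compares the lower bounds in our notation.

| Result | Algorithms | Dimension | Lower bound |
|---|---|---|---|
| [Source], $\Lambda=2+\sigma$ | linear span, width 2 | $n\ge2k+1$ | error $\gtrsim q^{2k}$ |
| [Dereziński, Epperly, and Meyer 2026] | randomized, width 1 | $n\gtrsim\chi^6$, $n=1/\varepsilon$ | about $\frac14\chi\log(1/\varepsilon)$ products |
| [Shamir 2026] | randomized, width 1 | $n\gtrsim k^2$ | residual $\gtrsim q^k$ |
| Theorem 1, Corollary 1 | randomized, width 1 | $n\ge k/(1-\eta)$ | error, residual $\gtrsim q^{k+k^2/n}$ |
| Theorem 1, Corollary 1 | randomized, width 2 | $n\ge2k/(1-\eta)$ | error, residual $\gtrsim q^{k+6k^2/n}$ |

For width 2, our exponent is smaller than that of (1.1) when $k<n/6$. For larger $k$, the gain lies only in the class of algorithms covered. When $n\ge k^2/\chi$, the extra factor $q^{6k^2/n}$ is bounded below, so Theorem 1 matches Proposition 1 up to a constant factor in the error. We have not computed $c_\eta$ or $n_0(\eta)$.

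## 5 Conclusions

We proved a linear-rate lower bound under metric subregularity that holds for all randomized first-order algorithms, for $\chi$ bounded away from $1$ and large $n$. It remains valid until the number of products reaches any fixed fraction, below one, of the dimension. On $\mathcal P_0$ with $\chi\ge2$, the better of two elementary methods, Chebyshev iteration and reading the matrix, is asymptotically within a factor $1.62$ of the optimal number of products.

Two questions are left open:

- the exact leading constant of $\mathcal N(\varepsilon)$ when $k_\varepsilon/n$ tends to a limit in $(0,2)$;
- the exact rate for non-quadratic objectives, and their complexity when $n<(\chi+\sqrt Q)\log(1/\varepsilon)$.

## Bibliography

[Source] The report improved here, on lower and upper complexity bounds for affinely constrained convex optimization under metric subregularity. Its main result is Theorem 6 in Chapter 4.

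Applegate, D., O. Hinder, H. Lu, and M. Lubin (2023). "Faster first-order primal-dual methods for linear programming using restarts and sharpness". In: *Mathematical Programming*. arXiv:2105.12715.

Braverman, M., E. Hazan, M. Simchowitz, and B. Woodworth (2020). "The gradient complexity of linear regression". In: *Conference on Learning Theory*.

Chen, C., E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel (2026). "A new angle on matrix-vector complexity". arXiv:2611.31955.

Chewi, S., J. de Dios Pont, J. Li, C. Lu, and S. Narayanan (2024). "Query lower bounds for log-concave sampling". In: *Journal of the ACM* 71.4.

Dereziński, M., E. N. Epperly, and R. A. Meyer (2026). "The matrix-vector complexity of $Ax=b$". In: *Conference on Learning Theory*. arXiv:2602.04842.

Fercoq, O. (2023). "Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient". In: *Open Journal of Mathematical Optimization* 4.

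Greenbaum, A. (1997). *Iterative Methods for Solving Linear Systems*. SIAM.

Kovalev, D. and E. Borodich (2024). "On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms". arXiv:2411.14601.

Macdonald, I. G. (1995). *Symmetric Functions and Hall Polynomials*. 2nd ed. Oxford University Press.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Nemirovsky, A. S. (1992). "Information-based complexity of linear operator equations". In: *Journal of Complexity* 8.

Ouyang, Y. and Y. Xu (2021). "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems". In: *Mathematical Programming*. arXiv:1808.02901.

Salim, A., L. Condat, D. Kovalev, and P. Richtárik (2022). "An optimal algorithm for strongly convex minimization under affine constraints". In: *AISTATS*.

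Shamir, O. (2026). "A simple complexity lower bound for solving $Ax=b$". arXiv:2609.10874.

Sz.-Nagy, B. and C. Foias (1970). *Harmonic Analysis of Operators on Hilbert Space*. North-Holland.

Wu, W. and C. Fang (2026). "Randomized matvec lower bounds for simplex-based matrix games". arXiv:2610.02095.
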